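# Exact Lie–Trotter retractions: classification of the manifolds with a nested splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lie–Trotter retraction on fixed-rank matrices splits the tangent projector into terms whose flows are straight lines. It is exact: started at $X$, it maps the increment $Y-X$ to $Y$. We determine the submanifolds of a Euclidean space on which this can be done, assuming that the splitting is *nested*, that is, organized like a sweep over the factors of a format that is linear in its last factor. Locally and away from a nowhere dense set, they are precisely the sets obtained by fixing the ranks of a hierarchy of real, complex or quaternionic flattenings. In the same local sense, tree tensor networks are the only basis-independent tensor formats with an exact nested splitting. The class also contains the $\mathcal H^2$, butterfly and quasiseparable matrices of fixed ranks, which thus acquire exact second-order retractions. For real injective tensor networks on a simple graph with a cycle and bond dimensions at least two, we show that no projector splitting exists, even without nestedness or exactness.

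**Key words:** Low-rank manifold; extended retraction; Lie–Trotter splitting; exactness property; tensor network; rank-structured matrix; mean curvature

## 1 Introduction

We consider the task of applying an increment $Z$ to a point $X$ of a submanifold $\mathcal M$ of a Euclidean space without leaving $\mathcal M$. It arises at every step of Riemannian optimization [AMS08] and of dynamical low-rank approximation [KL07]. For rank-$r$ matrices, the tangent projector at $X=USV^\top$ is

$$\mathcal P_XZ=ZVV^\top-UU^\top ZVV^\top+UU^\top Z. \tag{1}$$

Following the three terms in turn gives the integrator of Lubich and Oseledets [LO14] and the *Lie–Trotter extended retraction* $R$ of Absil and Oseledets [AO15, §3.7]. Each substep moves within a flat piece of the manifold, and for nearby $X,Y\in\mathcal M$,

$$R(X,Y-X)=Y. \tag{2}$$

This *exactness property* makes $R$ a second-order retraction [AO15, Theorem 3.3]. Together with the flatness of the substeps, it also underlies the error bounds of [KLW16], which do not depend on small singular values.

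The construction has been extended one format at a time: to tensor trains [LOV15], Tucker tensors [LVW18] and tree tensor networks [CLW21]. We know of no earlier result in the converse direction. Networks with cycles are known to differ from trees in other respects, for instance in that they need not form closed sets [LQY12, BLF22]. That concerns their boundary, whereas the existence of a splitting is a local question.

Our aim is to find out how far (1) and (2) extend. We obtain the following results.

1. For *nested* splittings, defined in Section 2.1, we classify the manifolds locally on a dense open subset (Theorem 3.1). They are given by rank conditions on a sequence of flattenings, where row operations on each flattening act on each later one from the left or from the right. No matrix or tensor structure on the ambient space is assumed. It is recovered from exactness.
2. The class is larger than that of tree tensor networks. It contains the $\mathcal H^2$, butterfly and quasiseparable matrices of fixed ranks (Corollary 4.1).
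3. A real or complex tensor format that is invariant under changes of basis in its modes can have an exact nested splitting only if it coincides locally, at generic points, with a tree format (Theorem 4.2).
4. For real injective networks on a simple graph with a cycle and bond dimensions at least two, the tangent projector at a generic point is not a linear combination of projectors onto flat pieces of the manifold (Theorem 4.3).

Section 2 sets up splittings and hierarchies. Section 3 proves the classification, Section 4 applies it to specific formats, and Section 5 discusses the hypotheses.

## 2 Background and preliminaries

Throughout, $\mathcal E$ is a finite-dimensional real Euclidean space, submanifolds are smooth and embedded, and projectors are orthogonal. We write $P_L$ for the projector onto a subspace $L$ and $\mathcal P_X$ for the projector onto $\mathrm T_X\mathcal M$.

### 2.1 Projector splittings

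A *ruling* of $\mathcal M$ is a smooth subbundle $L\subset\mathrm T\mathcal M$ such that the subspace $L(X)\subset\mathcal E$ is constant along every curve tangent to $L$. The integral curves of $X\mapsto P_{L(X)}Z$ are then straight lines. Hence $L$ is integrable, and its leaf through $X$ is open in $X+L(X)$.

A *projector splitting* consists of rulings $K_j\subset L_j$, $1\le j\le k$, with $K_k=0$, such that

$$\mathcal P_X=\sum_{j=1}^k\big(P_{L_j(X)}-P_{K_j(X)}\big). \tag{3}$$

Let $W_j$ be the orthogonal complement of $K_j$ in $L_j$. Projectors that sum to a projector have orthogonal ranges, so $\mathrm T\mathcal M$ is the orthogonal sum of the $W_j$.

The associated *Lie–Trotter map* is $R(X,Z)=X_k$, where $X_0=X$ and

$$\hat X_j=X_{j-1}+P_{L_j(X_{j-1})}Z,\qquad X_j=\hat X_j-P_{K_j(\hat X_j)}Z. \tag{4}$$

It is defined and smooth for small $Z\in\mathcal E$, and its derivative in $Z$ at $0$ is $\mathcal P_X$. Thus it is an extended retraction in the sense of [AO15, §2.3].

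The splitting is *exact* if (2) holds on a neighborhood of the diagonal of $\mathcal M\times\mathcal M$. In that case $R$ is of second order, by the argument of [AO15, Theorem 3.3]. Indeed, a geodesic $\gamma$ from $X$ has $\mathcal P_X\gamma''(0)=0$, so

$$\gamma(t)=R(X,\gamma(t)-X)=R(X,t\gamma'(0))+O(t^3).$$

Put $D_j=L_j+\dots+L_k$. The splitting is *nested* if

- (N1) $K_j=L_j\cap D_{j+1}$ for $j<k$;
- (N2) every $D_j$ is integrable;
- (N3) $X\in L_k(X)$ for all $X$.

By counting dimensions, (N1) gives $D_j=W_j\oplus\dots\oplus W_k$.

These conditions describe a sweep over factors. Suppose that $\mathcal M$ is parametrized by a submersion $X=\tau(C_1,\dots,C_k)$ that is affine in each factor and linear in the last. Suppose also that $L_j(X)$ is the space of variations of $X$ produced by $C_j$. Then (N3) holds. So does (N2), since $D_j$ is tangent to the sets obtained by freezing $C_1,\dots,C_{j-1}$. Neither condition restricts how the factors are contracted. Condition (N1) says that each backward substep subtracts the directions that later factors will supply again, as in (1).

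### 2.2 Flattenings and their algebras

Let $\mathbb K$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and give $\mathbb K^{m\times n}$ the inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. A *flattening* is a real-linear map $\phi:\mathcal E\to\mathbb K^{m\times n}$ with $\phi\phi^\top=\mathrm{id}$. It arranges some of the coordinates of $X$, in an orthonormal basis, as a matrix. Matricizations of a tensor and submatrices of a matrix are examples. The row operations on $\phi$ form the algebra

$$\mathcal A_\phi=\{Z\mapsto\phi^\top(a\,\phi(Z)):a\in\mathbb K^{m\times m}\},$$

whose unit is $e_\phi=\phi^\top\phi$. The algebra determines $\operatorname{rank}\phi(X)$, through $\dim\mathcal A_\phi X$.

A *$*$-algebra* is a subalgebra of $\operatorname{End}(\mathcal E)$ closed under transposition. It need not contain $I$. An operator $\xi$ *normalizes* $\mathcal A$ if $[\xi,\mathcal A]\subset\mathcal A$. We use two standard consequences of the theory of semisimple algebras [Pie82].

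- (F1) The simple $*$-algebras are exactly the algebras $\mathcal A_\phi$. Every $*$-algebra is a direct sum of simple ones with mutually orthogonal units.
- (F2) Derivations of a $*$-algebra $\mathcal A$ are inner. Hence an operator that normalizes $\mathcal A$ is the sum of an element of $\mathcal A$ and an operator commuting with $\mathcal A$.

For a $*$-algebra $\mathcal A\simeq\bigoplus_l\mathbb K_l^{m_l\times m_l}$, the *$\mathcal A$-ranks* of $X$ are the ranks $r_l$ of the corresponding flattenings. We denote by $q_{\mathcal A}(X)$ the largest projector in $\mathcal A$ that annihilates $X$. In each summand it projects onto the orthogonal complement of the column space. It is smooth in $X$ on the set where the ranks have given values.

The maps $\exp(a)$ with $a=-a^\top\in\mathcal A$ generate a compact connected group $\mathrm U(\mathcal A)$. The projectors of $\mathcal A$ with given ranks form a product of Grassmannians. The group acts transitively on this product by conjugation, and the orbit map has smooth local sections.

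**Lemma 2.1** (left or right). *Let an algebra $\mathcal C$ normalize $\mathcal A_\phi$. Then $\mathcal C$ commutes with $e_\phi$, and at least one of the following holds: $e_\phi\mathcal C\subset\mathcal A_\phi$, or $\mathcal C$ commutes with $\mathcal A_\phi$.*

In these two cases we say that $\mathcal C$ acts on $\phi$ *from the left* or *from the right*, respectively.

*Proof.* By (F2), each $\xi\in\mathcal C$ commutes with $e_\phi$ and induces a map $Y\mapsto aY+Yb$ on $\mathbb K^{m\times n}$. Since $\xi^2$ induces a map of the same form, so is $Y\mapsto aYb$ of that form. Left and right multiplications are commuting central simple algebras over the center of $\mathbb K$, so they generate their tensor product. An identity $a\otimes b=a'\otimes1+1\otimes b'$ forces $a$ or $b$ to be central. Thus $\mathcal C$ is the union of the subspace acting from the left and the subspace acting from the right, and it equals one of them. ∎

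### 2.3 Hierarchies

A sequence of flattenings $\phi_1,\dots,\phi_d$, with algebras $\mathcal A_1,\dots,\mathcal A_d$, is a *hierarchy* if $\mathcal A_i$ normalizes $\mathcal A_j$ whenever $i<j$. A *hierarchical manifold* is a nonempty set

$$\mathcal H=\{X\in\mathcal E:\operatorname{rank}\phi_i(X)=r_i,\ 1\le i\le d\} \tag{5}$$

defined by a hierarchy. We allow $d=0$, in which case $\mathcal H=\mathcal E$. Smoothness is proved in Section 3.1.

If $\xi$ normalizes every $\mathcal A_i$, then $g=\exp(\xi)$ preserves $\mathcal H$, because $\mathcal A_igX=g\mathcal A_iX$.

**Lemma 2.2** (restriction). *Let a projector $q$ normalize every algebra of a hierarchy, and put $E=\ker q$. There is a hierarchy on $E$ that defines the same ranks on $E$ and has the algebras*

$$\mathcal A_i'=\{a|_E:a\in\mathcal A_i,\ aq=qa\}=(I-q)\mathcal A_i|_E .$$

*For $X\in E$, the projector $q_{\mathcal A_i}(X)$ commutes with $q$ and restricts to $q_{\mathcal A_i'}(X)$.*

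*Proof.* Apply Lemma 2.1 to $\mathbb Rq$. In suitable orthonormal bases, $q$ acts on $\phi_i$ by selecting certain rows or certain columns. These vanish on $E$, and deleting them gives a flattening of $E$ with the stated properties. A flattening that becomes empty can be omitted. The first expression for $\mathcal A_i'$ shows that the normalizing relations are inherited. ∎

## 3 Manifolds with an exact nested splitting

For a submanifold $\mathcal M\subset\mathcal E$, let

$$\mathfrak g(\mathcal M)=\{\xi\in\operatorname{End}(\mathcal E):\ \xi X,\ \xi^\top X\in\mathrm T_X\mathcal M\text{ for all }X\in\mathcal M\}.$$

This is a Lie algebra closed under transposition. To *shrink* $\mathcal M$ means to replace it by a nonempty open subset. Shrinking can only enlarge $\mathfrak g(\mathcal M)$.

**Theorem 3.1** (classification).

*(a) Every hierarchical manifold (5) is a submanifold and has an exact nested splitting with $k=d+1$. Whenever the intermediate points in (4) belong to $\mathcal H$, and in particular for small $Z$,*

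$$\|X_j-X\|\le\|Z\|,\qquad \|X+Z-R(X,Z)\|^2\le\sum_{j=1}^d\|(I-\mathcal P_{X_j})Z\|^2. \tag{6}$$

*(b) Conversely, let $\mathcal M$ have an exact nested splitting. Near each point of a dense open subset, $\mathcal M$ coincides with a hierarchical manifold. The hierarchy can be chosen so that $\mathfrak g(\mathcal M)$ normalizes each of its algebras.*

Part (a) is proved in Section 3.1. For part (b), exactness produces an algebra of symmetries of $\mathcal M$ (Section 3.2). The splitting need not respect these symmetries, so we enlarge the algebra to one that all of $\mathfrak g(\mathcal M)$ normalizes (Section 3.3). A hierarchy on a linear section of $\mathcal M$ can then be extended to $\mathcal E$ (Section 3.4), which permits an induction (Section 3.5).

### 3.1 Lie–Trotter retraction on a hierarchical manifold

For tree formats, the manifold structure is known [UV13], and so are exact integrators [LO14, LOV15, LVW18, CLW21]. We adapt their mechanism, in which the first substep finds the exact column space, to an arbitrary hierarchy.

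For $X\in\mathcal H$, put $q_i(X)=q_{\mathcal A_i}(X)$ and $\Pi_j=(I-q_j(X))\cdots(I-q_1(X))$, with $\Pi_0=I$. Define

$$L_j(X)=\Pi_{j-1}\mathcal A_jX,\qquad K_j(X)=\Pi_j\mathcal A_jX\quad(j\le d),\qquad L_{d+1}(X)=\Pi_d\mathcal E. \tag{7}$$

For $d=1$ and $\phi_1=\mathrm{id}$, this is (1).

*Proof of Theorem 3.1(a).* We use induction on $d$. The case $d=0$ is trivial.

*The manifold.* The fiber of $q_1$ over a value $q$ is $\mathcal N=\mathcal H\cap\ker q$. Restrict the hierarchy to $\ker q$ by Lemma 2.2. The first flattening then has $r_1$ rows, so its rank condition is open. Hence $\mathcal N$ is open in a hierarchical manifold defined by the remaining flattenings. Lemma 2.2 also shows that the spaces (7) with $j\ge2$ are those associated with this shorter hierarchy.

The group $\mathrm U(\mathcal A_1)$ preserves $\mathcal H$, respects (7), and permutes the fibers transitively. Its local sections trivialize $q_1$ on the manifold $\{\operatorname{rank}\phi_1=r_1\}$. They identify $\mathcal H$ locally with the product of $\mathcal N$ and an open subset of a Grassmannian. Thus $\mathcal H$ is a submanifold, and

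$$\mathrm T_X\mathcal H=\mathcal A_1X+\mathrm T_X\mathcal N\qquad(X\in\mathcal N).$$

*The splitting.* Write $\phi_1(X)=USV^*$, with $S$ invertible and $U,V$ orthonormal. Then

$$P_{L_1(X)}Z=\phi_1^\top(\phi_1(Z)VV^*),\qquad P_{K_1(X)}Z=\phi_1^\top(UU^*\phi_1(Z)VV^*).$$

Both are rulings: moving along $L_1$ preserves the row space of $\phi_1(X)$, and moving along $K_1$ also preserves its column space.

The exponentials of $(I-q)\mathcal A_1(I-q)$ preserve $\mathcal N$, so $K_1(X)\subset\mathrm T_X\mathcal N\subset\ker q$. On the other hand, $W_1(X)=q\mathcal A_1X$ is orthogonal to $\ker q$. Hence $\mathrm T_X\mathcal H$ is the orthogonal sum of $W_1(X)$ and $\mathrm T_X\mathcal N$, and $K_1=L_1\cap\mathrm T\mathcal N$. With the induction hypothesis, this proves (3) and (N1)–(N3).

*Exactness.* Now let $q=q_1(\hat X_1)$, which equals $q_1(X_1)$. The first stage of (4) gives

$$X_1=X+P_{W_1(X_1)}Z=(I-q)X. \tag{8}$$

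The second equality holds because $qX_1=0$ and $X_1-X\in\operatorname{ran}q$. The remaining stages form the Lie–Trotter map $R'$ of the fiber, so

$$R(X,Z)=R'(X_1,(I-q)Z).$$

If $Z=Y-X$ with $Y\in\mathcal H$ near $X$, then $\phi_1(\hat X_1)=\phi_1(Y)VV^*$ has the same column space as $\phi_1(Y)$. Thus $qY=0$ and $(I-q)Z=Y-X_1$. Exactness of $R'$ gives (2). The local trivializations make the neighborhoods locally uniform across fibers.

*The bounds.* The vector $X_1-X$ lies in $\operatorname{ran}q$ and has norm at most $\|qZ\|$. By induction, $X_j-X_1\in\ker q$ has norm at most $\|(I-q)Z\|$. This gives the first bound.

By (8), the component of $X+Z-R(X,Z)$ in $\operatorname{ran}q$ is

$$q(X+Z)=q(I-\mathcal P_{X_1})Z.$$

Its component in $\ker q$ is the residual of $R'$. Within $\ker q$, the component of $(I-q)Z$ normal to the fiber at $X_j$ is $(I-q)(I-\mathcal P_{X_j})Z$. The second bound follows by induction. ∎

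No singular value appears in (6).

### 3.2 From exactness to an algebra of symmetries

Commuting families of projectors are a familiar source of tensor product structure, for instance in the study of commuting Hamiltonians [BV05]. Here they come from exactness.

**Lemma 3.2** (symmetries). *Let $\mathcal M$ have an exact nested splitting with $k\ge2$. After shrinking $\mathcal M$, the following hold. For a leaf $\mathcal N$ of $D_2$, let $q_{\mathcal N}$ be the projector onto $(\operatorname{span}\mathcal N)^\perp$.*

1. *For $X\in\mathcal N$, we have $W_1(X)\subset\operatorname{ran}q_{\mathcal N}$, and $\mathcal M\cap\ker q_{\mathcal N}$ coincides with $\mathcal N$ near $X$.*
2. *The stages $2,\dots,k$ form an exact nested splitting of $\mathcal N$.*
3. *The algebra generated by all the $q_{\mathcal N}$ is contained in $\mathfrak g(\mathcal M)$.*

*Proof.* The foliations tangent to $L_1$ and $D_2$ are transverse, and $L_1\cap D_2=K_1$. Choose a coordinate box $(s,t,w)$ in which the leaves of $D_2$ are given by fixing $s$ and those of $L_1$ by fixing $t$. The leaves of $K_1$ are then given by fixing both. Shrink $\mathcal M$ to a concentric box so small that, for any two of its points $X,Y$, equation (2) holds and all segments traversed in (4) remain in the larger box.

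Let $X,Y\in\mathcal N$ and $Z=Y-X$. The first substep preserves $t$. All later substeps are tangent to $D_2$, so they preserve $s$, and they end at $Y$. Hence $\hat X_1$ has the same coordinates $s$ and $t$ as $X$, and lies on the $K_1$-leaf of $X$. It follows that

$$P_{W_1(X)}(Y-X)=0,\qquad X_1=X.$$

The second identity proves assertion 2.

By (N3), $X$ is orthogonal to $W_1(X)$. The first identity therefore shows that $W_1(X)$ is orthogonal to every $Y\in\mathcal N$. The map $Y\mapsto P_{W_1(X)}Y$ from $\mathcal M$ to $W_1(X)$ is a submersion at $X$. Its zero set is locally a manifold of dimension $\dim\mathcal N$ and contains $\mathcal M\cap\ker q_{\mathcal N}\supset\mathcal N$. This proves assertion 1.

Finally, take any $X\in\mathcal M$ and any leaf $\mathcal N$. The $L_1$-leaf of $X$ meets $\mathcal N$ at some $X'$, and

$$L_1(X)=K_1(X')\oplus W_1(X').$$

The projector $q_{\mathcal N}$ annihilates the first summand and fixes the second, so it preserves $L_1(X)$. Moreover, $q_{\mathcal N}X=q_{\mathcal N}(X-X')\in L_1(X)$. Every product of such projectors thus maps $X$ into $L_1(X)$, which proves assertion 3. ∎

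### 3.3 Enlarging the algebra

**Lemma 3.3** (enlargement). *Let $\mathcal M$ be connected and span $\mathcal E$, and put $\mathfrak g=\mathfrak g(\mathcal M)$. Let $\mathcal A\subset\mathfrak g$ be a $*$-algebra whose ranks are constant on $\mathcal M$ and satisfy $r_l<m_l$ in every summand. Then there is a $*$-algebra $\mathcal B$, normalized by $\mathfrak g$, with $\mathcal A\subset\mathcal B\subset\mathfrak g$.*

*Proof.* Let $e$ be the unit of $\mathcal A$. We write $q(X)$ for $q_{\mathcal A}(X)$.

*Step 1: saturation.* Let $\mathcal C$ be the $*$-algebra of operators $c=ece$ that commute with $P_{\mathcal AX}$ for every $X\in\mathcal M$. It contains $\mathcal A$. Since $eX\in\mathcal AX$, we have $\mathcal CX=\mathcal AX$, and hence $\mathcal C\subset\mathfrak g$.

The $\mathcal C$-ranks are lower semicontinuous, and $\dim\mathcal CX$ is a combination of them with positive coefficients. This dimension is constant, so the ranks are constant.

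Suppose that a summand of $\mathcal C$, with unit $z$, had full row rank at $X$. Then $zq(X)=0$. But $z$ commutes with $\mathcal A$, and $q(X)$ generates $\mathcal A$ as an ideal because all $r_l<m_l$. This gives $z=ze=0$, a contradiction.

Thus $\mathcal C$ satisfies the hypotheses, with the same unit and the same spaces $\mathcal AX$. We may assume $\mathcal A=\mathcal C$. Since $\mathcal M$ spans $\mathcal E$, we have $0<r_l<m_l$.

The eigenspaces of $[e,\cdot\,]$ give $\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$. Here $\mathfrak g_0$ commutes with $e$, the elements of $\mathfrak g_+$ satisfy $\eta=e\eta(I-e)$, and $\mathfrak g_-=\mathfrak g_+^\top$.

*Step 2: $\mathfrak g_0$ normalizes $\mathcal A$.* Fix $\xi\in\mathfrak g_0$ and $X\in\mathcal M$. Put $P=P_{\mathcal AX}$ and $f=(e-P)\xi P$. We show first that $f$ commutes with $\mathcal A$.

Differentiating $q(Y)Y=0$ along the tangent vector $\xi Y$ gives

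$$q(Y)\xi Y\in\mathcal AY\qquad(Y\in\mathcal M). \tag{9}$$

For $y\in\mathcal AX$ near $eX$, the point $Y=(I-e)X+y$ has the form $\exp(a)X$ with $a\in\mathcal A$ small. It therefore belongs to $\mathcal M$. Applying $e-P$ to (9) yields $q(Y)fy=0$.

Let $p\in\mathcal A$ be a projector near $e-q(X)$. For $y\in p\mathcal AX$ near $pX$, constancy of the ranks gives $q(Y)=e-p$. These $y$ form a nonempty open subset of $p\mathcal AX$, so

$$(e-p)fp=0.$$

By analyticity on the connected product of Grassmannians, this holds for every projector $p\in\mathcal A$ with ranks $(r_l)$. Thus $f$ preserves the ranges of all such $p$.

Since $0<r_l<m_l$, the range of any minimal projector of $\mathcal A$ is an intersection of such ranges. Taking sums, $f$ preserves the range of every projector of $\mathcal A$. As $f=efe$, it commutes with all these projectors. They generate $\mathcal A$ because each $m_l\ge2$. Hence $f$ commutes with $\mathcal A$.

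For $a\in\mathcal A$, we now have $(e-P)[\xi,a]P=[f,a]=0$. The same applies to the transpose of $[\xi,a]$. So $[\xi,a]=e[\xi,a]e$ commutes with $P$. Since $X$ was arbitrary, $[\xi,a]\in\mathcal C=\mathcal A$.

*Step 3: the remaining eigenspaces.* Let $a,b\in\mathcal A$, $\eta\in\mathfrak g_+$ and $\zeta\in\mathfrak g_-$. Then $a\eta=[a,\eta]\in\mathfrak g_+$. Step 2, applied to $[\eta,\zeta]$ and $[a\eta,\zeta]$, shows that $[\eta\zeta,b]$ and $[a\eta\zeta,b]$ lie in $\mathcal A$. Therefore

$$[a,b]\eta\zeta=[a\eta\zeta,b]-a[\eta\zeta,b]\in\mathcal A.$$

The set $\{c\in\mathcal A:c\,\mathfrak g_+\mathfrak g_-\subset\mathcal A\}$ is thus a two-sided ideal containing all commutators. No summand of $\mathcal A$ is commutative, so this ideal contains $e$. Consequently $\eta\zeta\in\mathcal A$, and $\zeta\eta=\eta\zeta-[\eta,\zeta]\in\mathfrak g$.

It follows that

$$\mathcal B=\mathcal A+\mathfrak g_++\mathfrak g_-+\operatorname{span}(\mathfrak g_-\mathfrak g_+)$$

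is a $*$-algebra contained in $\mathfrak g$. It contains $\mathfrak g_\pm$, and each of its four terms is normalized by $\mathfrak g_0$. Hence $\mathfrak g$ normalizes it. ∎

### 3.4 Extending a hierarchy

The next lemma reverses Lemma 2.2.

**Lemma 3.4** (extension). *Let $\mathcal B$ be a $*$-algebra, and let $q=q_{\mathcal B}(X)$ for a point $X$ whose $\mathcal B$-ranks are all positive. Put*

$$E=\ker q,\qquad\tilde{\mathcal B}=\mathcal B+\mathbb RI,\qquad\mathcal C=(I-q)\tilde{\mathcal B}(I-q).$$

*Let $\mathcal A_1',\dots,\mathcal A_d'$ be the algebras of a hierarchy on $E$, each normalized by $\mathcal C$. This hierarchy is the restriction of a hierarchy on $\mathcal E$ whose algebras $\mathcal A_i$ are normalized by $\mathcal B$. Moreover, if $c$ commutes with $\mathcal B$ and $c|_E$ normalizes $\mathcal A_i'$, then $c$ normalizes $\mathcal A_i$.*

*Proof.* We extend operators on $E$ by zero, and write $e_i'$ for the unit of $\mathcal A_i'$. By (F1), $\tilde{\mathcal B}$ identifies $\mathcal E$ with a sum of matrix spaces. The subspace $E$ retains at least one row of each. The commutant of $\tilde{\mathcal B}$ on $\mathcal E$ and that of $\mathcal C$ on $E$ both consist of the right multiplications on these spaces. Restriction is therefore an isomorphism between the two commutants, and it respects transposition.

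Call $i$ a *right index* if $\mathcal C$ commutes with $\mathcal A_i'$. In that case let $\mathcal A_i$ be the preimage of $\mathcal A_i'$ under this isomorphism. It is a simple $*$-algebra with the required restriction and normalizing properties.

Otherwise call $i$ a *left index*. By Lemma 2.1, $\mathcal C\mathcal A_i'$ and $\mathcal A_i'\mathcal C$ lie in $\mathcal A_i'$. Set

$$\mathcal A_i=\operatorname{span}(\tilde{\mathcal B}\mathcal A_i'\tilde{\mathcal B}).$$

Since $\mathcal A_i'\tilde{\mathcal B}\mathcal A_i'=\mathcal A_i'\mathcal C\mathcal A_i'$, this is a $*$-algebra. It is normalized by $\mathcal B$ and by every $c$ as in the statement, and $(I-q)\mathcal A_i(I-q)=\mathcal A_i'$.

It is also simple. Indeed, $e_i'$ generates it as an ideal. For a nonzero central projector $z\in\mathcal A_i$, the product $ze_i'$ is thus a nonzero central projector of $\mathcal A_i'$, and so equals $e_i'$. Two orthogonal projectors cannot both have this property.

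It remains to show that $\mathcal A_i$ normalizes $\mathcal A_j$ for $i<j$. If $i$ is a right index, this follows from the assertion about $c$.

Let $i$ be a left index. The homomorphism $a\mapsto e_j'a$ on the simple algebra $\mathcal A_i'$ is zero or injective. If it is zero, then $\mathcal A_i'$ acts on the $j$th flattening trivially, hence from both sides. If it is injective, then $e_j'[\mathcal C,\mathcal A_i']\ne0$, so $\mathcal C$ and $\mathcal A_i'$ cannot act on that flattening from opposite sides. In either case, $\mathcal A_i'$ acts from every side from which $\mathcal C$ acts.

If $j$ is a right index, it follows that $\mathcal A_j$ commutes with both $\mathcal A_i'$ and $\tilde{\mathcal B}$, hence with $\mathcal A_i$. If $j$ is a left index, then $\mathcal A_i'\mathcal A_j'$ and $\mathcal A_j'\mathcal A_i'$ lie in $\mathcal A_j'$. Therefore

$$\mathcal A_i\mathcal A_j\subset\operatorname{span}(\tilde{\mathcal B}\mathcal A_i'\mathcal C\mathcal A_j'\tilde{\mathcal B})\subset\mathcal A_j,$$

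and likewise $\mathcal A_j\mathcal A_i\subset\mathcal A_j$. ∎

### 3.5 Proof of the converse

*Proof of Theorem 3.1(b).* The hypothesis passes to open subsets. It therefore suffices to find one point at which the conclusion holds, and we may shrink $\mathcal M$ freely. We use induction on $\dim\mathcal E$, the case of dimension zero being trivial.

*Reductions.* Suppose that, after shrinking, $\mathcal M$ spans a proper subspace $\mathcal E'$. Both $\mathcal E'$ and its orthogonal complement are invariant under $\mathfrak g(\mathcal M)$. Apply the induction hypothesis in $\mathcal E'$. Then add one flattening, with rank zero, that lists the coordinates orthogonal to $\mathcal E'$ as a real row vector. This gives the conclusion.

We may thus assume that every nonempty open subset of $\mathcal M$ spans $\mathcal E$. Initial stages with $W_1=0$ do nothing and can be removed. If $k=1$, then $\mathcal M$ is locally open in a linear space, hence in $\mathcal E$, and the empty hierarchy works. Assume $k\ge2$ and $W_1\ne0$.

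*The algebra.* Apply Lemma 3.2, and let $\mathcal A$ be the algebra generated by the $q_{\mathcal N}$. In later shrinkings we keep these projectors and replace the leaves by their nonempty intersections with $\mathcal M$.

Shrink $\mathcal M$ to a connected set on which the $\mathcal A$-ranks are constant. Discard the summands of full row rank. Each remaining $q_{\mathcal N}$ annihilates a point of $\mathcal M$, so it has no component in those summands and still belongs to $\mathcal A$.

Lemma 3.3 gives a $*$-algebra $\mathcal B$ with $\mathcal A\subset\mathcal B\subset\mathfrak g$, normalized by $\mathfrak g=\mathfrak g(\mathcal M)$. Keeping this $\mathfrak g$, shrink once more so that the $\mathcal B$-ranks are constant. They are positive because $\mathcal M$ spans $\mathcal E$.

*A hierarchical section.* Choose a leaf $\mathcal N$. Since $W_1\neq0$, the space $\ker q_{\mathcal N}$ is proper. By induction, near some point $X$ the leaf coincides with a hierarchical manifold in $\ker q_{\mathcal N}$ whose algebras are normalized by $\mathfrak g(\mathcal N)$.

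Put $q=q_{\mathcal B}(X)$ and $E=\ker q$. Since $q_{\mathcal N}\in\mathcal B$ annihilates $X$, we have $q\ge q_{\mathcal N}$. For $Y\in\mathcal N$,

$$qY\in\mathrm T_Y\mathcal M\cap\ker q_{\mathcal N}=\mathrm T_Y\mathcal N.$$

Thus $q$ restricts to an element of $\mathfrak g(\mathcal N)$. By Lemmas 2.2 and 3.2, a neighborhood $\mathcal N'$ of $X$ in $\mathcal M\cap E$ is open in a hierarchical manifold of $E$.

By part (a), $\mathcal N'$ has an exact nested splitting. We apply the induction hypothesis a second time. Near some point $X'$, the manifold $\mathcal N'$ coincides with a hierarchical manifold whose algebras $\mathcal A_i'$ are normalized by $\mathfrak g(\mathcal N')$. Constancy of the ranks gives $q_{\mathcal B}(X')=q$.

*Extension.* An element of $\mathfrak g$ that commutes with $q$ restricts to an element of $\mathfrak g(\mathcal N')$, because its local flow and that of its transpose preserve both $\mathcal M$ and $E$. Hence Lemma 3.4 applies and gives algebras $\mathcal A_i$ on $\mathcal E$. The simple summands of $\mathcal B$, followed by the $\mathcal A_i$, form a hierarchy. Let $\mathcal H$ be its hierarchical manifold through $X'$.

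By (F2), each $\xi\in\mathfrak g$ is a sum $b+c$, where $b\in\mathcal B$ and $c\in\mathfrak g$ commutes with $\mathcal B$. Both terms normalize the summands of $\mathcal B$. By Lemma 3.4, both normalize every $\mathcal A_i$.

Finally, $\mathcal M\cap E$ and $\mathcal H\cap E$ coincide near $X'$. Both $\mathcal M$ and $\mathcal H$ are locally invariant under $\mathrm U(\mathcal B)$, and they have the same constant $\mathcal B$-ranks. Any point of either set near $X'$ is therefore moved into $E$ by an element of $\mathrm U(\mathcal B)$ near the identity. So $\mathcal M$ and $\mathcal H$ coincide near $X'$. ∎

## 4 Consequences for matrix and tensor formats

### 4.1 Rank-structured matrices

Quasiseparable matrices [EG99], butterfly matrices [LYM+15] and $\mathcal H^2$-matrices [Bör10] are described by the ranks of overlapping submatrices. We know of no earlier exact projector splitting for these classes.

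Row operations on a block $t\times s$ act on a block $t'\times s'$ by left multiplication if

$$\text{the blocks are disjoint,}\qquad\text{or}\qquad t\subset t'\text{ and }s\supset s'. \tag{10}$$

They then normalize the algebra of the second block and that of its transpose.

*Quasiseparable matrices.* The blocks are $\{1,\dots,i\}\times\{i+1,\dots,n\}$ and their mirror images below the diagonal. Ordered by increasing number of rows, they satisfy (10).

*Butterfly matrices.* Take row and column cluster trees with all leaves at depth $\ell$. The blocks are the products $t\times s$ of clusters whose depths sum to $\ell$. Ordered by decreasing depth of $t$, they satisfy (10).

*$\mathcal H^2$-matrices.* Take two cluster trees and a family of disjoint *admissible* blocks, each a product of clusters. For a row cluster $t$, let $F(t)$ be the union of the $s'$ such that $t'\times s'$ is admissible for some $t'\supset t$. Define $G(s)$ symmetrically for column clusters. The flattenings are the submatrices $X|_{t\times F(t)}$, by increasing $|t|$, followed by the $(X|_{G(s)\times s})^\top$, by increasing $|s|$.

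Within each group, (10) or its transposed version applies. If $t\times F(t)$ and $G(s)\times s$ share an entry, the unique admissible block containing that entry contains $t\times s$. Then $t\subset G(s)$ and $F(t)\supset s$, so (10) applies between the groups as well.

Theorem 3.1(a) now gives the following.

**Corollary 4.1** (rank-structured matrices). *In each of these three classes, prescribe the exact ranks of the indicated submatrices. The resulting set, if nonempty, is a submanifold. Formulas (4) and (7) define on it an exact extended retraction that is of second order and satisfies (6).*

### 4.2 Basis-independent tensor formats

Let $\mathcal E=\bigotimes_v\mathbb F^{n_v}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and $n_v\ge2$. For a set $t$ of modes, let $X^{(t)}$ be the matricization with rows indexed by $t$. A *tree tensor manifold* is obtained by fixing $\operatorname{rank}X^{(t)}$ for a family of sets $t$, any two of which are nested or disjoint. Ordered by size, such a family gives a hierarchy.

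**Theorem 4.2** (only trees). *Let $\mathcal M$ be an open subset of a submanifold of $\mathcal E$ that is invariant under $\prod_v\mathrm{GL}(n_v,\mathbb F)$. If $\mathcal M$ has an exact nested splitting, then it coincides with a tree tensor manifold near each point of a dense open subset.*

*Proof.* The algebra $\mathcal G_v$ of $\mathbb F$-linear maps on mode $v$ lies in $\mathfrak g(\mathcal M)$. Take the hierarchy of Theorem 3.1(b). Every $\mathcal G_v$ normalizes every $\mathcal A_i$. The $\mathcal G_v$ generate $\operatorname{End}_{\mathbb F}(\mathcal E)$, so by Lemma 2.1 the unit of $\mathcal A_i$ is $I$.

Let $t_i=\{v:\mathcal G_v\subset\mathcal A_i\}$. By the same lemma, $\mathcal A_i$ commutes with $\mathcal G_v$ for $v\notin t_i$.

If $t_i$ is empty, then $\mathcal A_i\subset\mathbb FI$. If it contains all modes, then $\mathcal A_i\supset\operatorname{End}_{\mathbb F}(\mathcal E)$. In both cases the rank records only whether $X=0$, as does the matricization with all modes as rows.

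Otherwise, $\mathcal A_i$ contains $\operatorname{End}_{\mathbb F}(\bigotimes_{v\in t_i}\mathbb F^{n_v})$ and lies in the commutant of the remaining modes. These two algebras are equal, so the $i$th rank is that of $X^{(t_i)}$. For two such indices $i<j$, Lemma 2.1 shows that $\mathcal A_i$ is contained in $\mathcal A_j$ or commutes with it. Hence $t_i\subset t_j$ or $t_i\cap t_j=\emptyset$. ∎

The theorem applies to the smooth parts of the varieties of bounded canonical rank, of tensor rings and of projected entangled pair states, for all ranks and mode sizes. It allows the splitting to come from any parametrization of these sets.

### 4.3 Networks with cycles

For real injective networks, nestedness and exactness can both be dropped. The obstruction is the mean curvature.

Call a subspace $L$ *flat at $X$* if $\mathcal M$ contains a neighborhood of $X$ in $X+L$. The second fundamental form $\mathrm{II}$ vanishes on such a subspace. Hence, if $\mathcal P_X=\sum_ic_iP_{L_i}$ with all $L_i$ flat at $X$, then

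$$\operatorname{tr}\mathrm{II}_X=\sum_ic_i\operatorname{tr}(\mathrm{II}_X|_{L_i})=0. \tag{11}$$

In particular, all hierarchical manifolds are minimal submanifolds. This was known for fixed-rank matrices [BCH21] and Tucker tensors [HKV23].

Let $\Gamma$ be a simple graph with a bond dimension $r_\epsilon\ge2$ on each edge $\epsilon$. Put $m_v=\prod_{\epsilon\ni v}r_\epsilon$, and let $\omega\in\bigotimes_v\mathbb F^{m_v}$ be the tensor product of the identity matrices $I_{r_\epsilon}$. For $n_v\ge\max(m_v,2)$, the *injective network manifold* is

$$\mathcal M_\Gamma^{\mathbb F}=\Big\{\Big(\bigotimes_vA_v\Big)\omega:\ A_v\in\mathbb F^{n_v\times m_v}\text{ has full column rank}\Big\}.$$

It is an orbit of the algebraic group $\prod_v\mathrm{GL}(n_v,\mathbb F)$, and hence a submanifold.

**Theorem 4.3** (cycles). *With these assumptions, suppose that $\Gamma$ has a cycle.*

*(a) For $X$ in a dense open subset of $\mathcal M_\Gamma^{\mathbb R}$, the projector $\mathcal P_X$ is not a linear combination of projectors onto subspaces that are flat at $X$. In particular, no nonempty open subset has a projector splitting.*

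*(b) No nonempty open subset of $\mathcal M_\Gamma^{\mathbb C}$ has an exact nested splitting.*

*Proof.* (a) The mean curvature is a rational function of the $A_v$. By (11), it suffices to find one point where it is nonzero.

*Reduction to a space of functions.* Regard $\mathbb R^{m_v}$ as the span of the first coordinates of $\mathbb R^{n_v}$, and take each $A_v$ positive diagonal, padded with zero rows. A diagonal change of variables preserving the manifold moves this point to $\omega$. It changes the inner product, but the standard basis tensors remain orthogonal. Put $T=\mathrm T_\omega\mathcal M_\Gamma^{\mathbb R}$. As a map into $\mathcal E/T$, the form $\mathrm{II}$ does not depend on the inner product.

Consider the following diagonal scalings, which fix $\omega$ and preserve the manifold. On each edge, apply a positive diagonal matrix at one end and its inverse at the other. At each vertex, multiply the $n_v-m_v$ additional coordinates by a common positive scalar.

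Every basis tensor is a weight vector for this group, with all exponents in $\{-1,0,1\}$. Distinct weight spaces are orthogonal, and twice a nonzero weight is never a weight. By equivariance, $\mathrm{II}(\dot X,\dot X)=0$ for a tangent vector $\dot X$ of nonzero weight. Only weight zero contributes to the trace.

The basis tensors of weight zero use no additional coordinates and have equal indices at the two ends of each edge. Their span is thus the space of functions of $\sigma=(\sigma_\epsilon)\in\prod_\epsilon\{1,\dots,r_\epsilon\}$, with $\omega$ the constant function $1$. Its inner product is that of $L^2(\mu)$. Here $\mu$ can be any product of positive functions, one for each vertex, depending on the indices at that vertex.

The weight-zero part of $T$ is produced by diagonal matrices at the vertices. It is the space $\mathcal F$ of sums of functions that each depend on the indices at a single vertex. For $f\in\mathcal F$, the curve $\exp(tf)$ lies in the manifold, so $\mathrm{II}(f,f)=f^2$ modulo $T$.

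For a space $\mathcal S$ of functions, let $\kappa_{\mathcal S}$ be the sum of the squares of an orthonormal basis. We have shown that the mean curvature vanishes if and only if

$$\kappa_{\mathcal F}\in\mathcal F. \tag{12}$$

*Choice of $\mu$.* Let $\epsilon=uv$ lie on a cycle whose other edges, from $u$ to $v$, are $\epsilon_1,\dots,\epsilon_s$. Let $\alpha$ and $\beta$ collect the indices at $u$ and at $v$ other than $\sigma_\epsilon$. They involve disjoint sets of edges because $\Gamma$ is simple.

Let $b_i$ be the indicator of $\sigma_{\epsilon_i}=1$. Choose a positive, nonuniform probability vector $\nu$, and take the probability measure

$$\mu(\sigma)\ \propto\ \nu(\sigma_\epsilon)\prod_{i=1}^{s-1}(1+b_ib_{i+1}).$$

Then $\sigma_\epsilon$ is independent of the other indices. The joint law of $(b_1,b_s)$ is a product of invertible diagonal matrices and copies of $\begin{bmatrix}1&1\\1&2\end{bmatrix}$. It has rank two, so $\alpha$ and $\beta$ are dependent.

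*Failure of (12).* Let $\mathcal G$ be the space of functions $f(\alpha)+g(\beta)$. Let $\mathcal F'$ consist of the members of $\mathcal F$ that do not depend on $\sigma_\epsilon$. The orthogonal complement of $\mathcal F'$ in $\mathcal F$ is the tensor product of $\mathcal G$ with the mean-zero functions of $\sigma_\epsilon$. Hence

$$\kappa_{\mathcal F}=\kappa_{\mathcal F'}+\Big(\frac1{\nu(\sigma_\epsilon)}-1\Big)\kappa_{\mathcal G}.$$

For any member of $\mathcal F$, the difference of its restrictions to two values of $\sigma_\epsilon$ lies in $\mathcal G$. Since $\nu$ is not uniform, (12) would imply $\kappa_{\mathcal G}\in\mathcal G$.

By a singular value decomposition, choose orthonormal bases $f_i(\alpha)$ and $g_j(\beta)$ of the mean-zero functions with $\langle f_i,g_j\rangle=\rho_i\delta_{ij}$ and $\rho_i\ge0$. All $\rho_i<1$ because $\mu$ is positive. Some $\rho_i>0$ because $\alpha$ and $\beta$ are dependent. Inverting the $2\times2$ Gram matrices gives

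$$\kappa_{\mathcal G}\equiv-2\sum_i\frac{\rho_i}{1-\rho_i^2}\,f_i(\alpha)g_i(\beta)\pmod{\mathcal G}.$$

The products $f_ig_j$ are linearly independent modulo $\mathcal G$. Thus $\kappa_{\mathcal G}\notin\mathcal G$, which proves (a).

(b) Suppose that such a splitting exists. Ranks of matricizations are constant on the orbit, so Theorem 4.2 shows that $\mathcal M_\Gamma^{\mathbb C}$ lies in a complex tree tensor manifold of the same dimension. Then $\mathcal M_\Gamma^{\mathbb R}$ lies in the real tree tensor manifold with the same ranks. The tangent space of the latter at $\omega$ consists of real vectors of $\mathrm T_\omega\mathcal M_\Gamma^{\mathbb C}=T\otimes\mathbb C$, so it equals $T$. Hence $\mathcal M_\Gamma^{\mathbb R}$ is open in a hierarchical manifold and has a splitting, contrary to (a). ∎

## 5 Concluding comments

Among nested splittings, exactness forces the manifold to be defined, locally at generic points, by the ranks of a hierarchy of flattenings. Every such hierarchy in turn gives an exact splitting. For basis-independent tensor formats, the extension from matrices to trees therefore cannot be continued within this class. Without basis independence, it continues to the rank-structured matrices of Section 4.1.

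Exactness cannot be omitted from Theorem 3.1(b). Consider $\{z\in\mathbb C^4:|z_1|=\dots=|z_4|>0\}$, and let $h_1,\dots,h_4$ be the rows of a Hadamard matrix. The planes $L_j=\operatorname{span}_{\mathbb R}\{z,\mathrm i\operatorname{diag}(h_j)z\}$, with $K_j=\mathbb Rz$ for $j<4$, form a nested splitting. If $\xi$ is a symmetric operator tangent to an open piece of this manifold, then $\operatorname{Re}\bar z_j(\xi z)_j$ is independent of $j$, and comparing Fourier coefficients shows that $\xi$ is scalar. On a hierarchical manifold of positive codimension, however, the first nonzero $q_i(X)$ belongs to $\mathfrak g$ and annihilates $X$. So this manifold is nowhere hierarchical.

We have not determined whether nestedness can be omitted from Theorem 3.1(b), once translates of hierarchical manifolds are allowed. Our negative results concern splittings into flat substeps, and they do not exclude exact retractions constructed in other ways.
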